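# Sharp Network-Size Limits for Observer-Based Secure Consensus of Neutrally Stable Agents under Markovian Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the ultimate consensus error of an observer-based protocol grows with the network under bounded deception attacks and Markovian switching topologies. The agents are neutrally stable, the graphs are undirected with bounded degree and connected union, and the gains and the Markov chain are fixed as the network grows. Let $\tau$ be the attack budget and $\lambda$ the algebraic connectivity of the mean graph. The error is $O(\sqrt{\tau/\lambda})$. Under a rank condition, an attacker who sees the current graph attains this order whenever the graphs are matchings. For single-input agents and attacks independent of the switching, the error is only $O(\sqrt{\tau\log(2+1/\lambda)})$, which is optimal on paths. With two inputs this improvement can fail: we construct $N$ agents for which switching amplifies a constant attack by a factor of order $N$. The results are proved for continuous communication and extended to a dynamic event-triggered protocol with a small threshold and adaptive gains close to their cap.

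**Index Terms:** Multi-agent systems, deception attacks, randomly switching topologies, event-triggered control, lower bounds.

## I. INTRODUCTION

A secure consensus protocol for a multi-agent system (MAS) under persistent attack typically confines the disagreement to a ball. The value of this guarantee depends on how the radius of the ball grows with the network.

Wang *et al.* [1] proposed an observer-based event-triggered protocol for MASs whose outputs suffer Bernoulli deception attacks. The attacks share a network-wide budget $\tau$, and a Markov chain switches among possibly disconnected graphs. For integrators on a path of $N$ nodes, their conditions cannot give a radius of order below $N^2\sqrt\tau$ (Section IV). We ask how far this can be improved.

The closest earlier result concerns a fixed graph. Frasca *et al.* [2] modeled quantization in discrete-time averaging as a bounded adversarial error at each node. For symmetric weights, they bounded its effect by a logarithm of the inverse spectral gap. For independently chosen projections, Needell [3] proved an inverse-square-root error bound analogous to our first upper bound.

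For switching graphs, convergence without attacks is studied in [4] and [5], and the gain we use for neutrally stable agents is that of Su and Huang [6]. Steady-state disagreement has been analyzed for fixed graphs [7], independent random graphs [8], and Markov switching among connected graphs [9]. These last three works concern zero-mean noise. We know of no matching bounds for bounded adversarial signals under Markovian switching. Such bounds depend on the correlation between the state and the current graph. The stability proof in [1] drops this correlation by replacing mode indicators with stationary probabilities, and we do not rely on it.

Our contributions, for fixed gains, a fixed chain and bounded degree, are the following.

1. For neutrally stable agents the radius is $O(\sqrt{\tau/\lambda})$. Under a rank condition that integrators satisfy, this order is attained on every network that switches among matchings.
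2. For single-input neutrally stable agents, attacks independent of the switching produce a radius of only $O(\sqrt{\tau\log(2+1/\lambda)})$. The chain need not be reversible. The order is attained whenever the union graph is a path.
3. For a neutrally stable agent with two inputs, a constant attack already produces the largest possible order, $N\sqrt\tau$, on a switching path. On a fixed connected graph, constant attacks on the same agents produce a mean error $O(\sqrt\tau)$.

Section II formulates the problem. Section III proves the bounds for continuous communication and transfers them to the protocol of [1] with a small threshold and nearly saturated gains. Section IV gives the examples, and Section V concludes.

## II. PROBLEM FORMULATION

### A. Notation

The graphs $\mathcal G_1,\dots,\mathcal G_s$ on $N$ nodes have Laplacians $L_p$. Let $P_p$ be the orthogonal projector onto the range of $L_p$. The Markov chain $\sigma(t)$ has generator $\Upsilon=[w_{pj}]$ and stationary distribution $\pi$. Its time reversal has generator $\Upsilon^*=[\pi_jw_{jp}/\pi_p]$. Put
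$$\bar L=\sum_p\pi_pL_p,\qquad \lambda=\lambda_2(\bar L),\qquad \theta^2=\lambda_2\Big(\sum_p\pi_pP_p\Big),\qquad \ell=\log(2+1/\lambda).$$
On the disagreement space $X=\mathbf 1^\perp\otimes\mathbb R^n$ define
$$|x|^2=x^T(\bar L\otimes I)x\ge\lambda\|x\|^2 .$$

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constants $c,c_1,\dots$, depend only on the agent model, the protocol gains, $\Upsilon$, and the degree bound $\Delta$ below. **They do not otherwise depend on $N$, the graphs or the attack.**

### B. System model

The agents are
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbb R^n,$$
and they communicate over $\mathcal G_{\sigma(t)}$. Write $\mathbf A=I_N\otimes A$ and $M=I_N-\mathbf 1\mathbf 1^T/N$. The consensus error is $\delta=(M\otimes I)x\in X$.

**Assumption 1.** The graphs are undirected, and their union is connected with maximum degree at most $\Delta$. The chain $\sigma$ is irreducible and stationary.

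In particular $0<\lambda\le2\Delta$, $L_p\le\bar L/\pi_p$, and for some $\gamma>0$,
$$|(e^{r\Upsilon})_{pj}-\pi_j|\lesssim e^{-\gamma r}.\tag{1}$$

### C. Deception attacks

Agent $i$ receives $y_i+\alpha_i(t)\varepsilon_i(t)$ in place of $y_i$.

**Assumption 2.** The attack satisfies $\|\varepsilon(t)\|^2\le\tau$. The measurable process $\alpha=\operatorname{diag}\{\alpha_i\}$, with $\alpha_i\in\{0,1\}$, is independent of $\sigma$, and $\mathbb E\alpha_i(t)=\bar\alpha_i\ge\alpha_0>0$. All signals are adapted to a filtration in which $\sigma$ is Markov.

Let $F=\operatorname{diag}\{\bar\alpha_i\}$. A general attack may depend on the current and past graphs. An attack is *blind* if $(\alpha,\varepsilon)$ is independent of $\sigma$, and *constant* if $\varepsilon$ is a fixed vector. Initial states may be any function of $\sigma(0)$.

Our objective is to determine the radius
$$R=\sup\ \limsup_{t\to\infty}\big(\mathbb E\|\delta(t)\|^2\big)^{1/2},$$
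where the supremum is over attacks and initial states. Restricting to blind or constant attacks defines $R_b$ and $R_c$, so that $R_c\le R_b\le R$. All lower bounds below are proved for $\|\mathbb E\delta\|$. The results therefore also hold for $\mathbb E\|\delta\|$, the quantity bounded in [1].

## III. MAIN RESULTS

The observer and controller of [1] are
$$\dot{\hat x}_i=A\hat x_i+Bu_i+G(y_i+\alpha_i\varepsilon_i-C\hat x_i),$$
$$u_i=d_i(t)K\tilde\xi_i,\qquad \tilde\xi=-(L_\sigma\otimes I)(\hat x+m),$$
where $\hat x_i+m_i$ is the latest broadcast estimate of agent $i$. As in the closed-loop equations of [1], $\tilde\xi$ uses the current graph.

Until Theorem 5 we study the *nominal loop*, in which $m=0$ and $d_i\equiv d>0$. With $q=\hat x-x$ and $D_p=dL_p\otimes BK$, it reads
$$\dot\delta=\mathbf A\delta-D_\sigma(\delta+q),\qquad \dot q=(I\otimes(A-GC))q+(\alpha\otimes G)\varepsilon.\tag{2}$$

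**Assumption 3.** $A$ has an eigenvalue on the imaginary axis, and $A-GC$ is Hurwitz.

Assumptions 1–3 hold throughout. They give $\|q\|\lesssim\sqrt\tau$, apart from an exponentially decaying transient. The next assumption expresses neutral stability and is invoked explicitly.

**Assumption 4.** $(A,B)$ is stabilizable and $K=B^TP$, where $P>0$ and $A^TP+PA\le0$.

Under Assumption 4 we change coordinates so that $P=I$. Then $D_p=dL_p\otimes BB^T\ge0$. If $Aa=\mathrm i\omega a$ with $a\ne0$, then $a^*(A+A^T)a=0$, so $A^Ta=-\mathrm i\omega a$. Stabilizability then gives $B^Ta\neq0$, and hence $(A^T,B)$ is also stabilizable. Moreover, $\mathbb R^n=E_0\oplus E_0^\perp$, where both subspaces are invariant, $A$ is skew-symmetric on $E_0$, and $A$ is Hurwitz on $E_0^\perp$.

### A. Attacks that see the topology

We first construct a Lyapunov function by the perturbed test function method [10]. The symbol $\mathcal L$ denotes the infinitesimal generator.

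**Lemma 1.** Under Assumption 4, there are quadratic forms $V(x,p)\asymp\|x\|^2$ on $X$ such that, along $\dot x=\mathbf Ax-D_\sigma(x+e)+b$ with $b\in X$,
$$\mathcal LV\le-|x|^2+c_1\big(\|(I\otimes B^T)e\|^2+\|b\|^2/\lambda\big).\tag{3}$$

*Proof:* Choose $J_0$ with $A-J_0B^T$ Hurwitz. Its Lyapunov equation, Young's inequality and a rescaling give a symmetric $Y_0$ with $A^TY_0+Y_0A\le BB^T-cI$. Define
$$Y_{pj}=\pi_jY_0-\int_0^\infty\big((e^{r\Upsilon})_{pj}-\pi_j\big)e^{A^Tr}BB^Te^{Ar}\,dr .$$
The integral converges by (1). Differentiating the integrand in $r$ shows that
$$\sum_kw_{pk}Y_{kj}+A^TY_{pj}+Y_{pj}A\le\mathbf 1_{\{p=j\}}BB^T-c\pi_jI .$$
Let $W(x,p)=\sum_jx^T(L_j\otimes Y_{pj})x$ and $h=-D_p(x+e)+b$. Then
$$\mathcal LW\le d^{-1}x^TD_px-c|x|^2+O(|x|\,\|h\|),$$
where $\|h\|^2\lesssim x^TD_px+e^TD_pe+\|b\|^2$. Also,
$$\tfrac{d}{dt}\|x\|^2\le-x^TD_px+e^TD_pe+2|x|\,\|b\|/\sqrt\lambda .$$
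Add a sufficiently large constant multiple of $\|x\|^2$ to $W$. The result is equivalent to $\|x\|^2$, and the terms $x^TD_px$ are absorbed. Young's inequality and a rescaling give (3). ∎

**Theorem 1.** Under Assumption 4, $R\lesssim\sqrt{\tau/\lambda}$.

*Proof:* Lemma 1 with $e=q$ and $b=0$ gives $\frac d{dt}\mathbb EV\le-c\lambda\,\mathbb EV+O(\mathbb E\|q\|^2)$. ∎

The same inequality and linearity show that, under Assumption 4, the contribution of the initial states tends to zero in mean square.

For the lower bound, suppose that $\varepsilon(t)=e_{\sigma(t)}(t)$ with deterministic functions $e_p$. The conditional means $\bar\delta_p=\mathbb E[\delta\mid\sigma=p]$ and $\bar q_p=\mathbb E[q\mid\sigma=p]$ obey the standard first-moment equations [11]:
$$\begin{aligned}\dot{\bar\delta}_p&=(\Upsilon^*\bar\delta)_p+\mathbf A\bar\delta_p-D_p(\bar\delta_p+\bar q_p),\\ \dot{\bar q}_p&=(\Upsilon^*\bar q)_p+(I\otimes(A-GC))\bar q_p+(F\otimes G)e_p.\end{aligned}\tag{4}$$

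**Theorem 2.** Let $K$ be arbitrary, let $\mathrm i\omega$ be an eigenvalue of $A$, and put $H(\zeta)=K(\zeta I-A+GC)^{-1}G$. Suppose that $H(\mathrm i\omega-\nu)$ has full row rank for every nonzero eigenvalue $\nu$ of $\Upsilon$. Then
$$R\gtrsim\alpha_0\sqrt\tau/\theta,$$
with a constant independent of the coupling strength $d$.

*Proof:* Let $Aa=\mathrm i\omega a$ with $\|a\|=1$, taking $a$ real if $\omega=0$. On mode-indexed signals of one agent, consider
$$\mathcal H=(I\otimes K)\big(\mathrm i\omega I-\Upsilon^*\otimes I-I\otimes(A-GC)\big)^{-1}(I\otimes G).$$
The constants and the functions of $\pi$-mean zero are complementary invariant subspaces of $\Upsilon^*$. On the constants, $\mathcal H$ acts as $H(\mathrm i\omega)$, and $H(\mathrm i\omega)Ca=Ka$. On the other subspace, triangularizing $\Upsilon^*$ makes $\mathcal H$ block triangular with diagonal blocks $H(\mathrm i\omega-\nu)$, so it is onto. Hence there is a linear map $S$, independent of the graphs and of $d$, such that $\mathcal HS\varphi=\varphi\otimes Ka$ for all $\varphi\in\mathbb C^s$.

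Choose a unit vector $z\perp\mathbf 1$ with $\sum_p\pi_p\|P_pz\|^2=\theta^2$. For each agent $i$, apply $S$ to $\varphi_p=-(P_pz)_i$. Stacking the results over the agents gives vectors $h_p$ with $\|h_p\|\lesssim\theta$.

Under the input $e_p(t)=e^{\mathrm i\omega t}(F^{-1}\otimes I)h_p$, the second equation of (4) has a solution with
$$(I\otimes K)\bar q_p=-e^{\mathrm i\omega t}P_pz\otimes Ka .$$
Since $L_p(z-P_pz)=0$, the first equation is solved by $\bar\delta_p=e^{\mathrm i\omega t}z\otimes a$.

Take real parts and the corresponding initial states. Then $\|\varepsilon\|\lesssim\theta/\alpha_0$, whereas $\limsup\|\mathbb E\delta\|\ge1/\sqrt2$. Scaling to the budget $\tau$ proves the claim. ∎

**Corollary 1.** If Assumption 4 and the rank condition hold, and every $\mathcal G_p$ is a matching, then
$$\alpha_0\sqrt{\tau/\lambda}\lesssim R\lesssim\sqrt{\tau/\lambda}.$$

*Proof:* For a matching, $L_p=2P_p$. Thus $\theta^2=\lambda/2$. ∎

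**Remark 1.** In conditional mean, the attack hides the disagreement inside each current component. This costs only $\theta$ per unit of global disagreement. The rank condition holds for integrators, and for double integrators with position output and positive gains, since $H$ then has no zero in the closed right half-plane.

### B. Blind attacks

In this subsection Assumption 4 holds. We work with families $f=(f_p)$ in the complexification of $X$, with inner product $\langle f,g\rangle=\sum_p\pi_pg_p^*f_p$. Vectors are identified with constant families, and $\bar f=\sum_p\pi_pf_p$. Define
$$(\mathbf Df)_p=D_pf_p,\qquad \mathcal T_0=\mathbf A^T+\Upsilon,\qquad \mathcal T=\mathcal T_0-\mathbf D .$$
If $\Phi(t,t')$ is the transition matrix of $\mathbf A-D_\sigma$, the backward equation gives
$$\mathbb E[\Phi(t,t')^Tz\mid\sigma(t')=p]=(e^{(t-t')\mathcal T}z)_p .\tag{5}$$

Let $Q$ be the orthogonal projector onto the constant families with values in $\mathbf 1^\perp\otimes E_0$. Introduce the Hilbert norm
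$$\|f\|_*^2=\sum_p\pi_p|f_p|^2+\|f-Qf\|^2\lesssim\|f\|^2 .$$
Let $\psi$ be the minimal polynomial of $A$ on $E_0$. Its roots $\mathrm i\omega_k$ are simple. The Lagrange polynomials $\psi_k$ at these roots satisfy
$$\sum_k\psi_k=1,\qquad(\zeta-\mathrm i\omega_k)\psi_k(\zeta)=\psi(\zeta)/\psi'(\mathrm i\omega_k).\tag{6}$$

The next lemma rests on a square-function estimate. Such estimates are classical for sectorial operators [12], and a polynomial factor like $\psi$ is used for finite peripheral spectra in [13]. We give a direct proof with constants independent of the network.

**Lemma 2.** Let $f(r)=e^{r\mathcal T}f(0)$ with $\|f(0)\|=1$, and let $v=\psi(\mathcal T)f$. Then
$$\|f(r)\|_*^2\lesssim w(r):=\frac{e^{-c\lambda r}}{1+r},\qquad\int_0^\infty\|v(r)\|\,dr\lesssim\sqrt\ell,\tag{7}$$
where $c$ can be chosen so that $c\lambda\le\gamma$. The same bounds hold for the adjoint $\mathcal T^*$.

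*Proof:* Replacing $(A,\Upsilon)$ by $(A^T,\Upsilon^*)$ exchanges $\mathcal T$ and $\mathcal T^*$ and preserves Assumption 4. It suffices to treat $\mathcal T$.

*Step 1: integrated decay.* By (4), $f$ is the conditional mean of the unforced system with data $(A^T,\Upsilon^*)$. Lemma 1 and Jensen's inequality give
$$\|f(r)\|\lesssim e^{-c\lambda r},\qquad\int_0^\infty\sum_p\pi_p|f_p|^2\,dr\lesssim1 .$$
Irreducibility gives
$$\tfrac d{dr}\|f\|^2\le-2\langle\mathbf Df,f\rangle-c\|f-\bar f\|^2 .$$
So the semigroup is contractive, and $\int(\|\mathbf Df\|^2+\|f-\bar f\|^2)\lesssim1$. The $E_0^\perp$-component of $\bar f$ solves a Hurwitz equation driven by a component of $-\mathbf Df$, so its squared integral is also $O(1)$. Consequently,
$$\int_0^\infty\|f\|_*^2\,dr\lesssim\|f(0)\|^2.\tag{8}$$

*Step 2: a form bound.* The operators $\mathcal T_0$ and $\mathcal T_0^*$ commute with $\bar L\otimes I$ and $Q$, so they are bounded in $\|\cdot\|_*$. From $L_p\le\bar L/\pi_p$ we have $|\langle\mathbf Dg,h\rangle|\lesssim\|g\|_*\|h\|_*$. Hence $\mathbf D$ and $\mathcal T$ are bounded in $\|\cdot\|_*$ too.

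The operator $\psi(\mathcal T_0)$ vanishes on the range of $Q$, so it equals $(I-Q)\psi(\mathcal T_0)(I-Q)$. By telescoping, $\psi(\mathcal T)-\psi(\mathcal T_0)$ is a fixed linear combination of terms $\mathcal T_0^j\mathbf D\mathcal T^k$. Therefore
$$|\langle\psi(\mathcal T)g,h\rangle|\lesssim\|g\|_*\|h\|_*.\tag{9}$$

*Step 3: the square function.* Let $\mathcal I=\int_0^\infty r\|v\|^2dr$, which is finite by Step 1. Since $\dot v=\mathcal Tv$, (8) gives $\int_r^\infty\|v\|_*^2\lesssim\|v(r)\|^2$. Multiplying by $2r$ and integrating yields $\int r^2\|v\|_*^2\lesssim\mathcal I$.

By (9), $\|v\|^2\lesssim\|f\|_*\|v\|_*$. Cauchy–Schwarz and (8) now give $\mathcal I\lesssim\sqrt{\mathcal I}$. Thus
$$\int_0^\infty r\|v\|^2dr+\int_0^\infty r^2\|v\|_*^2\,dr\lesssim1.\tag{10}$$

*Step 4: conclusion.* Put $f^k=\psi_k(\mathcal T)f$. Then $\|f^k\|_*\lesssim\|f\|_*$ and $\dot f^k=\mathrm i\omega_kf^k+v/\psi'(\mathrm i\omega_k)$. Integrating the derivative of $r\|f^k\|_*^2$ gives
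$$r\|f^k(r)\|_*^2\lesssim\int_0^\infty\big(\|f\|_*^2+r'\|f\|_*\|v\|_*\big)dr'\lesssim1 .$$
Summing the $f^k$ yields $\|f(r)\|_*^2\lesssim\|f(0)\|^2/(1+r)$. Applying this from time $r/2$ and using Step 1 proves the first bound.

For the second, let $r_*=2+1/\lambda$. The integral of $\|v\|$ over $[0,1]$ is $O(1)$. Over $[1,r_*]$ it is $O(\sqrt\ell)$, by (10) and Cauchy–Schwarz. Since $\|v\|$ is nonincreasing, (10) also gives $\|v(r_*)\|\lesssim1/r_*$. Exponential decay bounds the remaining integral by $O(1/(\lambda r_*))=O(1)$. ∎

**Theorem 3.** Suppose that Assumption 4 holds and that
$$\dim\ker(A-\mathrm i\omega I)=\operatorname{rank}B\quad\text{for every imaginary eigenvalue }\mathrm i\omega\text{ of }A.\tag{11}$$
Then
$$R_b\lesssim\sqrt{\tau\log(2+1/\lambda)}.$$
For single-input agents, (11) follows from Assumption 4.

*Proof:* The last assertion holds because $B^T$ is injective on each $\ker(A-\mathrm i\omega I)$.

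Take zero initial states and condition on $(\alpha,\varepsilon)$. After scaling, $q$ is deterministic and $\|q\|\le1$. We must show that $\mathbb E\|\delta(t)\|^2\lesssim\ell$. Let $z\in X$ be a unit vector and $f(r)=e^{r\mathcal T}z$.

*Step 1: the mean.* By (5),
$$z^T\mathbb E\delta(t)=-\int_0^t\langle\mathbf Df(r),q(t-r)\rangle\,dr.\tag{12}$$
Define $\mathcal Bg=d\sum_p\pi_p(L_p\otimes B^T)g_p$. Since $q$ does not depend on the mode, the integrand is $O(\|\mathcal Bf(r)\|)$.

Average the identity $(\mathcal T-\mathrm i\omega_k)f^k=v/\psi'(\mathrm i\omega_k)$ over $p$. Then multiply by $I\otimes a^T$, where $Aa=\mathrm i\omega_ka$. This gives
$$(I\otimes(B^Ta)^T)\,\mathcal Bf^k=-(I\otimes a^T)\bar v/\psi'(\mathrm i\omega_k).$$
By (11), the vectors $B^Ta$ span the complex range of $B^T$, which contains each agent's block of $\mathcal Bf^k$. Hence $\|\mathcal Bf^k\|\lesssim\|v\|$. Summing over $k$ and using (7) gives $\|\mathbb E\delta(t)\|\lesssim\sqrt\ell$.

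*Step 2: the variance.* Consider the bounded martingale
$$Z(t')=\mathbb E\big[\delta(t)\,\big|\,\sigma|_{[0,t']}\big],\qquad 0\le t'\le t.$$
Put $r=t-t'$. Equation (5) and variation of constants for $\dot f=\mathcal T_0f-\mathbf Df$ give
$$\begin{aligned}z^TZ(t')={}&z^Te^{\mathbf Ar}\delta(t')\\&-\int_0^r\sum_j(e^{(r-r')\Upsilon})_{\sigma(t')j}\,(D_jf_j(r'))^T\big[e^{\mathbf A(r-r')}\delta(t')+q(t-r')\big]dr'.\end{aligned}$$
When $\sigma$ jumps, only the row of $e^{(r-r')\Upsilon}$ changes. Since $e^{\mathbf Ar}$ is contractive in $|\cdot|$, (1) and (7) bound the jump of $z^TZ$ by a constant times
$$(|\delta(t')|+1)\int_0^re^{-\gamma(r-r')}\sqrt{w(r')}\,dr'\lesssim(|\delta(t')|+1)\sqrt{w(r)} .$$
This is uniform in $z$, so it bounds the norm of the jump of $Z$. The same estimate at $t'=0$ gives $\|Z(0)-\mathbb E\delta(t)\|\lesssim1$.

The martingale has finite variation, so its quadratic variation is the sum of its squared jumps. The jump rates are bounded. Hence
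$$\mathbb E\|\delta(t)\|^2\lesssim\ell+\int_0^tw(t-t')\,\mathbb E|\delta(t')|^2dt',\tag{13}$$
where we used $\int_0^\infty w\lesssim\ell$.

*Step 3: a maximum argument.* Let $U(t)=\mathbb EV(\delta(t),\sigma(t))$. Then $U(0)=0$, and Lemma 1 gives $\mathbb E|\delta|^2\le O(1)-\dot U$. Fix $T$, and let $t$ maximize $U$ on $[0,T]$. Since $w'\le0$,
$$\int_0^tw(t-t')\dot U(t')\,dt'=w(0)U(t)+\int_0^tw'(t-t')U(t')\,dt'\ge w(t)U(t)\ge0 .$$
At this $t$, the integral in (13) is therefore $O(\ell)$. Thus $\max_{[0,T]}U\lesssim\ell$ for every $T$. ∎

The logarithm is necessary. The following attack excites one time scale after another, the mechanism behind the failure of $L^\infty$ maximal regularity (see [14]).

**Theorem 4.** Under Assumption 4, there are constants $\Lambda$ and $J_*$ with the following property. If $\bar L$ has positive eigenvalues $\mu_1,\dots,\mu_J$ with $\mu_j\ge\Lambda^2\mu_{j+1}$ and $J\ge J_*$, then
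$$R_b\gtrsim\alpha_0\sqrt{\tau J}.$$
In particular, if the union graph is a path and $N$ is large, then $R_b\gtrsim\alpha_0\sqrt{\tau\log N}$.

*Proof:* Take corresponding orthonormal eigenvectors $z_j$ and a real unit vector $a\in E_0$. Define
$$f^{(j)}(r)=e^{r\mathcal T}(z_j\otimes a),\qquad g^{(j)}(r)=z_j\otimes e^{-Ar}a,\qquad f=\sum_jf^{(j)} .$$
The difference $h=f^{(j)}-g^{(j)}$ satisfies $\dot h=\mathcal Th-\mathbf Dg^{(j)}$ and $h(0)=0$. Hence
$$\tfrac d{dr}\|h\|^2\le\tfrac12\langle\mathbf Dg^{(j)},g^{(j)}\rangle\lesssim\mu_j .$$
Also, $|\langle f^{(j)}(r),y\rangle|\le\mu_j^{-1/2}\|e^{r\mathcal T^*}y\|_*$ for every $y$. With Lemma 2, these estimates give
$$\|f^{(j)}(r)-g^{(j)}(r)\|\lesssim(\mu_jr)^{1/2},\qquad\|f^{(j)}(r)\|\lesssim(\mu_jr)^{-1/2}.$$

Set $r_0=1/(\Lambda\mu_1)$ and $r_k=\Lambda/\mu_k$ for $1\le k\le J$. For $\Lambda\ge2$, summing two geometric series gives
$$\Big\|f(r_k)-\sum_{j>k}g^{(j)}(r_k)\Big\|\lesssim\Lambda^{-1/2},\qquad 0\le k\le J .$$
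Fix $\Lambda$ so that the left side is at most $1/4$. Since $\frac d{dr}\langle f,g^{(j)}\rangle=-\langle\mathbf Df,g^{(j)}\rangle$, we obtain
$$\int_{r_{j-1}}^{r_j}\langle\mathbf Df,g^{(j)}\rangle\,dr\ge\tfrac12.\tag{14}$$

Let $T=r_J$. Define $q^\circ(T-r)=g^{(j)}(r)$ for $r\in(r_{j-1},r_j]$, and $q^\circ(T-r)=0$ for $r\le r_0$. Apply the deterministic attack $\varepsilon=(F^{-1}\otimes C)q^\circ$ from zero initial states.

Between breakpoints, $\mathbb Eq-q^\circ$ follows the unforced observer dynamics. At each breakpoint it jumps by at most $2$. Therefore
$$\|(\mathbb Eq-q^\circ)(T-r)\|\lesssim\sum_{k:\,r_k\ge r}e^{-c(r_k-r)} .$$
By independence, (12) holds with $z=f(0)$ and $\mathbb Eq$ in place of $q$. Lemma 2 gives $\|\mathbf Df(r)\|\lesssim\sqrt{J/(1+r)}$. Replacing $\mathbb Eq$ by $q^\circ$ thus changes the integral by
$$O\Big(\sqrt J\sum_k(1+r_k)^{-1/2}\Big)=O(\sqrt J).$$
Since $\|f(0)\|=\sqrt J$, (14) yields $\|\mathbb E\delta(T)\|\ge\sqrt J/2-O(1)$, while $\|\varepsilon\|\le\|C\|/\alpha_0$.

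Scale the attack to the budget, and repeat it after pauses whose lengths tend to infinity. By Lemma 1 and Assumption 3, the effect of earlier repetitions tends to zero. This proves the first claim.

For a path, $(\min_p\pi_p)L_{\rm path}\le\bar L\le L_{\rm path}$. The $k$-th positive eigenvalue of $\bar L$ is thus of order $k^2/N^2$, and we can take $J\gtrsim\log N$. ∎

### C. Event-triggered communication

We now restore the trigger of [1], with common positive parameters. Agent $i$ broadcasts when
$$\iota\big(\|Km_i\|^2-\vartheta\|K\tilde\xi_i\|^2\big)\ge\varpi_i,$$
where
$$\dot\varpi_i=-\eta\varpi_i+\varsigma\big(\vartheta\|K\tilde\xi_i\|^2-\|Km_i\|^2\big),\qquad\varpi_i(0)>0 .$$
Here $\vartheta$ is the product $o_i\upsilon_i$ of [1]. The adaptive gains are nondecreasing and capped at $d$. We assume $d_i(0)\ge(1-\beta)d$ with $0\le\beta<1$. Constants may now also depend on $\eta$.

**Theorem 5.** Under Assumption 4, there is $c>0$ such that the following holds whenever $\vartheta':=\vartheta+\beta^2/\lambda\le c$. The event-triggered loop has no Zeno behavior. Its error $\delta$ and the nominal error $\delta^\circ$ under the same attack satisfy
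$$\limsup_{t\to\infty}\mathbb E\|\delta-\delta^\circ\|^2\lesssim\vartheta'\tau/\lambda .$$

*Proof:* Put $\mu=(I\otimes K)m$, $\zeta=(I\otimes K)\tilde\xi$ and $\varpi=\sum_i\varpi_i$. Then
$$\dot\delta=\mathbf A\delta-D_\sigma(\delta+q+m)+b,\qquad b\in X,\quad\|b\|\lesssim\beta\|\zeta\|,$$
$$\|\zeta\|^2\lesssim|\delta|^2+\|q\|^2+\|\mu\|^2,\qquad\dot\varpi=-\eta\varpi+\varsigma(\vartheta\|\zeta\|^2-\|\mu\|^2).$$

As in [1, Lemma 1], the trigger implies $\varpi_i(t)\ge\varpi_i(0)e^{-(\eta+\varsigma/\iota)t}$. For small $\vartheta$, the derivative of $\|\delta\|^2+\varpi/\varsigma$ is at most a constant times $\|\delta\|^2+\|q\|^2$. Hence $\delta$ and $\varpi$ are bounded on bounded intervals. So are $\mu$ and $\zeta$, because $\|\mu\|^2\le\vartheta\|\zeta\|^2+\varpi/\iota$. Thus $\hat x$ is Lipschitz on such intervals. A new event requires $\|Km_i\|^2\ge\varpi_i/\iota$, so events cannot accumulate.

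Apply Lemma 1 to $x=\delta-\delta^\circ$ with $e=m$. For $U_0=V(x,\sigma)+(c_1+1)\varpi/\varsigma$, we obtain
$$\mathcal LU_0\le-|x|^2-\|\mu\|^2-\frac{(c_1+1)\eta}{\varsigma}\varpi+c_2\vartheta'\big(|x|^2+|\delta^\circ|^2+\|q\|^2+\|\mu\|^2\big).$$
Suppose that $c_2\vartheta'\le1/2$, and put $U=U_0+2c_2\vartheta'V(\delta^\circ,\sigma)$. Lemma 1 applied to $\delta^\circ$ gives
$$\mathcal LU\le-c\lambda U+O(\vartheta'\|q\|^2).$$
Taking expectations proves the claim. ∎

**Remark 2.** Fix $\alpha_0$. The bounds of order $\sqrt{\tau/\lambda}$ persist when $\vartheta'$ is a sufficiently small constant. The logarithmic bounds persist when also $\vartheta'\lesssim\lambda$, since each radius then changes by $O(\sqrt\tau)$. The choice $\upsilon_i=1/\rho$ in [1] gives $\vartheta\le s/N^3$, while always $\lambda\gtrsim N^{-2}$. That threshold is therefore covered for large $N$, provided $\beta\le c\lambda$. We do not treat adaptive gains that start far below their cap.

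## IV. EXAMPLES

### A. Integrators on a path

Let $A=0$ and $B=C=1$, with fixed positive gains $K,G,d$. Let the graph alternate between the odd and even edges of a path, according to any fixed irreducible two-state chain. Then $\lambda\asymp N^{-2}$. For fixed attack probabilities and large $N$, we obtain the following orders.

| Quantity | Order | Reference |
|---|---|---|
| Radius stated in [1] | at least $N^2\sqrt\tau$ | below |
| $R$, general attacks | $N\sqrt\tau$ | Corollary 1 |
| $R_b$, blind attacks | $\sqrt{\tau\log N}$ | Theorems 3 and 4 |

To check the first row, we use the notation of [1, Theorem 1], whose radius is $\sqrt{\tau/(\chi\kappa)}$. Let $\bar\alpha=\max_i\bar\alpha_i$, and let $\lambda_2$ and $\lambda_M$ be the second smallest and largest eigenvalues of $\sum_pL_p$. The matrix inequalities there imply
$$\kappa<c\lambda_2P,\qquad\chi<\lambda_2P,\qquad2c\lambda_M^2P^2<2QG-\bar\alpha^2Q^2G^2\le\bar\alpha^{-2}.$$
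Hence that radius exceeds $\bar\alpha\sqrt\tau\,\lambda_M/\lambda_2$, which is of order $N^2\sqrt\tau$.

**Remark 3.** The restriction to gains independent of the network is essential. For integrators, $y=\delta+Mq$ satisfies $\dot y=-D_\sigma y+M\dot q$, and $\limsup\|\dot q\|\le2G\sqrt\tau$. Lemma 1 then gives $R\le\sqrt\tau\,(1+O(G/\lambda))$, with a constant independent of $G$. A bounded radius is thus available if the observers are slowed to $G\lesssim\lambda$, which uses global information.

### B. A constant attack on two-input agents

The next example shows that (11) cannot be dropped from Theorem 3. Take
$$A=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad K=B^T,\qquad C=G=I_2 .$$
Assumptions 3 and 4 hold. Number the edges of a path by $e=1,\dots,N-1$. Let $\mathcal G_1$ contain the edges whose number is divisible by $3$, and let $\mathcal G_2$ contain the others.

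**Theorem 6.** For the nominal loop of this example, with any fixed $d,w_{12},w_{21}>0$ and all large $N$,
$$\alpha_0N\sqrt\tau\lesssim R_c\le R\lesssim N\sqrt\tau .$$

*Proof:* The upper bound is Theorem 1. For the lower bound, we construct an equilibrium of (4). Group the coordinates by state component, and try $\bar\delta_p=(z,u_p)$ and $\bar q_p=(0,y)$ with $z,u_p,y\in\mathbb R^N$.

The constant attack $\varepsilon_i=(0,2y_i/\bar\alpha_i)^T$ sustains this $\bar q$. A two-state chain is reversible, and $BK=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. So the remaining equations are
$$L_p(z+u_p+y)=0,\qquad((I-\Upsilon)u)_p=dL_pz,\qquad p=1,2.\tag{15}$$

Given $z$, the second equation is solved by $u_p=d\sum_jS_{pj}L_jz$, where $S=(I-\Upsilon)^{-1}$. Write $(\nabla z)_e=z_{e+1}-z_e$. The first equation holds if we define $y$ by $y_1=0$ and
$$(\nabla y)_e=-(\nabla z)_e-(\nabla u_p)_e\qquad\text{for }e\in\mathcal G_p .$$

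Choose $z\perp\mathbf 1$ with $(\nabla z)_e=a_p$ on $\mathcal G_p$. On an interior edge $e\in\mathcal G_p$,
$$(\nabla u_p)_e=\begin{cases}2d(S_{11}a_1-S_{12}a_2),&p=1,\\ d(S_{22}a_2-S_{21}a_1),&p=2.\end{cases}$$
Direct inversion gives $S_{11}-S_{21}=S_{22}-S_{12}=(1+w_{12}+w_{21})^{-1}$. Put $k=2d/(1+w_{12}+w_{21})$. The sum of $-\nabla y$ over three consecutive interior edges is then
$$a_1+2a_2+k(a_1+a_2).$$

Take $a_1=2+k$ and $a_2=-(1+k)$. This sum vanishes, so $y$ has bounded entries and $\|\varepsilon\|\lesssim\sqrt N/\alpha_0$. The corresponding sum of $\nabla z$ is $a_1+2a_2=-k\ne0$, so $\|z\|\gtrsim N^{3/2}$. Starting at this equilibrium gives $\|\mathbb E\delta(t)\|\ge\|z\|$ for all $t$. Scaling to the budget completes the proof. ∎

**Remark 4.** The amplification is caused by switching. On a fixed connected graph, the steady-state mean gain at Laplacian eigenvalue $\mu>0$ is $-(d\mu BK-A)^{-1}d\mu BK$. Conjugation by $(BK)^{1/2}$ turns this into a contraction. Every constant attack therefore gives $\limsup\|\mathbb E\delta\|\lesssim\sqrt\tau$. Under switching, the stable state $u_p$ follows the mode, so the agents themselves turn a constant attack into a mode-dependent signal.

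## V. CONCLUSION

For neutrally stable agents with fixed gains, a fixed chain and bounded degree, the secure consensus radius is $O(\sqrt{\tau/\lambda})$. This order cannot be improved over the class, even for constant attacks. For single-input agents and blind attacks it improves to $O(\sqrt{\tau\log(2+1/\lambda)})$, which is again optimal. Both conclusions extend to the event-triggered protocol with a small threshold and nearly saturated gains. Arbitrary initial adaptive gains, and a complete classification of multi-input agents under blind attacks, remain open.

## REFERENCES

[1] J. Wang, Z. Zeng, J. Guo, and Z. Duan, "Observer-based event-triggered secure consensus control for multi-agent systems," arXiv:2410.18440, 2024.

[2] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

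[3] D. Needell, "Randomized Kaczmarz solver for noisy linear systems," *BIT Numer. Math.*, vol. 50, 2010.

[4] I. Matei and J. S. Baras, "Convergence results for the agreement problem on Markovian random topologies," *Proc. IFAC World Congress*, 2011.

[5] K. You, Z. Li, and L. Xie, "Consensus condition for linear multi-agent systems over randomly switching topologies," *Automatica*, vol. 49, 2013.

[6] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," arXiv:1508.00036, 2015.

[8] R. Vizuete, P. Frasca, and E. Panteley, "On the influence of noise in randomized consensus algorithms," arXiv:2006.05753, 2020.

[9] S. H. Cen, V. Srivastava, and N. E. Leonard, "Robustness and centrality in Markov-switching networks," arXiv:2606.25888, 2026.

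[10] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[11] O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, *Continuous-Time Markov Jump Linear Systems*. Springer, 2013.

[12] A. McIntosh, "Operators which have an $H_\infty$ functional calculus," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 14, 1986.

[13] O. Bouabdillah and C. Le Merdy, "Polygonal functional calculus for operators with finite peripheral spectrum," *Israel J. Math.*, 2024.

[14] N. J. Kalton and P. Portal, "Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators," *J. Aust. Math. Soc.*, vol. 84, 2008.
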